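# Coefficient Growth in Jordan-Krylov Elimination for Computing Generalized Eigenspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case length of the integers produced by Jordan-Krylov elimination, the method of Tajima, Ohara and Terui for computing Jordan chains, is analyzed. The input is a matrix of order $n$ and a generating set, with integer entries bounded by $H$. The answer depends on an optional column reduction that is meant to keep coefficients small. Without it, $O(n^2\log(nH))$ bits suffice, and this is sharp for $H\ge n$. If reduced column echelon forms are taken at every rank, the worst case is $2^{\Theta(n)}\log H$ bits, and the elimination can be made to evaluate any straight-line program. With any other choice of Gauss-Jordan pivots, the worst case is at least $2^{\Omega(\sqrt n)}\log H$ bits, even if reductions that enlarge the largest vector are rejected.

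## 1. Introduction

In exact linear algebra, a count of arithmetic operations bounds the running time only if the operands stay short. This holds for Gaussian elimination over $\mathbb Q$ (Edmonds (1967), Bareiss (1968)). It fails for a variant of integer elimination that computes Hermite and Smith forms (Fang and Havas (1997)). For canonical forms under similarity, polynomial bit complexity is attainable. Giesbrecht and Storjohann (2002) compute a transformation to the Frobenius form with entries of $\tilde O(n^2\log H)$ bits, and Dey et al. (2021) use it to approximate the Jordan form.

Tajima, Ohara and Terui (2022) introduced *Jordan-Krylov elimination*, which finds the Jordan chains belonging to one irreducible factor of the characteristic polynomial without computing a normal form. Under an assumption on the Jordan structure, they bound the number of field operations by $O(n^2r^2)$ with $r\le n$, apart from precomputation. They observe that this count ignores coefficient growth, and they propose to counter the growth by column reducing the generators of each rank (their Procedure 3). The step saves time in their experiments, and it is used again in Tajima et al. (2025). We know of no earlier bound on the coefficients of this algorithm.

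We determine how far the arithmetic bound extends to bit complexity. The results, stated precisely in Theorem 4, are as follows.

First, without the reduction the algorithm runs in polynomial time. Its numbers have $O(n^2\log(nH))$ bits, and $\Omega(n^2\log H)$ bits can occur.

Second, if the reduction returns the reduced column echelon form, the *output* can have exponential length, even for a nilpotent matrix with two Jordan blocks. For one such matrix of order $200$, with entries of absolute value at most $4$, an entry of the output has more than $4\cdot10^7$ decimal digits. Without the reduction, the basis computed for the same matrix has entries $0$ and $\pm1$.

Third, no choice of pivots restores polynomial growth. A lower bound $2^{\Omega(\sqrt n)}\log H$ holds for every reduction that uses the unit vectors in its input to erase the corresponding entries of another vector. The exponent $\sqrt n$ is exact if the reduction also never enlarges the largest vector.

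The closest earlier lower bound is that of Fang and Havas (1997), which concerns unimodular elimination. Ours concern elimination over a field and survive the removal of all common factors. Encoding arithmetic by linear dependence goes back to von Staudt, and Vavasis (1989) showed that the pivot choices of Gaussian elimination can evaluate Boolean circuits. Our upper bounds use Schmidt's heights of subspaces and the eigenvector formula of Tajima et al.

Section 2 recalls the algorithm and states the main theorem. Section 3 treats the echelon form, and Section 4 treats general reductions. Section 5 proves the upper bounds and settles the case without reduction. Section 6 works through an example.

## 2. Jordan-Krylov elimination and heights

Let $A\in\mathbb Z^{n\times n}$, and let $f(\lambda)$ be a monic irreducible factor of degree $d$ of its characteristic polynomial $\chi_A$. Let $\bar\ell$ be the multiplicity of $f$ in the minimal polynomial. The *rank* of $u\in\ker f(A)^{\bar\ell}$ is the least $\ell$ with $f(A)^\ell u=0$. Put
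$$L_A(u)=\operatorname{span}\{A^su\mid s\ge0\},\qquad L_{A,d}(u)=\operatorname{span}\{A^su\mid 0\le s<d\}.$$
A finite set $\mathcal V$ is a *Krylov generating set* if $\ker f(A)^{\bar\ell}=\sum_{v\in\mathcal V}L_A(v)$. It is a *Jordan-Krylov basis* if the sum is direct. The vectors of rank $\ell$ in $\mathcal V$ form the set $\mathcal V^{(\ell)}$.

For a standard unit vector $e$, write its minimal annihilating polynomial as $f^{\ell_e}g_e$ with $f\nmid g_e$. The vectors $g_e(A)e$ with $\ell_e>0$ form a Krylov generating set (Tajima et al. (2022), Section 4.4). We call it the *standard generating set*.

A *reduction rule* $\rho$ replaces a finite set of nonzero vectors by a finite set of nonzero vectors with the same span. Algorithm 2 of Tajima et al. (2022), with their Procedure 3 called at every rank, reads as follows in terms of subspaces.

> **Algorithm 1 (Jordan-Krylov elimination).**
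> Input: $A$, $f$ and a Krylov generating set $\mathcal V$. Output: a Jordan-Krylov basis $\mathcal B$.
>
> Start with $S=\{0\}$ and $\mathcal B=\emptyset$. For $\ell=\bar\ell,\dots,1$, put $F=f(A)^{\ell-1}$ and perform *stage* $\ell$:
>
> **(R)** Replace $\mathcal V^{(\ell)}$ by $\rho(\mathcal V^{(\ell)})$. Move each resulting vector of rank $\ell'<\ell$ to $\mathcal V^{(\ell')}$.
>
> **(E)** While $\mathcal V^{(\ell)}\neq\emptyset$, remove any vector $v$ from it. Choose a coordinate subspace $Z$ complementary to $FS$. The *remainder* of $v$ is the unique $r\in v+S$ with $Fr\in Z$.
> - If $Fr\ne0$, add $r$ to $\mathcal B$ and replace $S$ by $S+L_{A,d}(r)$. Stop if the ranks in $\mathcal B$ add up to the multiplicity of $f$ in $\chi_A$.
> - If $Fr=0$ and $r\ne0$, add $r$ to $\mathcal V^{(\operatorname{rank}r)}$.
>
> **(S)** Replace $S$ by $f(A)S$.

The choice of $Z$ is the choice of pivot rows in their simultaneous column reduction. By the proof of their Theorem 12, during step (E) the map $F$ is injective on $S$, and
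$$FS=\bigoplus_{b\in\mathcal B}L_A\big(f(A)^{\operatorname{rank}b-1}b\big).$$
For $f=\lambda$, the Jordan chain obtained from $b\in\mathcal B$ is $b,Ab,A^2b,\dots$. A lower bound for $\mathcal B$ is therefore also one for the computed Jordan chains.

We measure size in a way that does not depend on scaling. Norms are Euclidean or spectral, and logarithms have base $2$.

**Definition 1.** The *height* $h(U)$ of a subspace $U\subset\mathbb Q^n$ is the logarithm of the covolume of $U\cap\mathbb Z^n$. Equivalently, it is the logarithm of the norm of the primitive integer multiple of the exterior product of a basis of $U$. For a vector $v$, put $h(v)=h(\mathbb Qv)$.

Heights are nonnegative, and coordinate subspaces have height $0$.

**Lemma 2.** *Let $U,U'\subset\mathbb Q^n$ be subspaces.*

1. $h(U+U')+h(U\cap U')\le h(U)+h(U')$.
2. $h(U^\perp)=h(U)$.
3. *If $G\in\mathbb Z^{n\times n}$ and $\|G\|\le2^\gamma$ with $\gamma\ge0$, then the image and the preimage of $U$ under $G$ have height at most $h(U)+n\gamma$.*

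*Proof.* Part 1 is due to Schmidt (1991) and Struppeck and Vaaler (1990), and part 2 to Schmidt (1967). For part 3, project $U\cap\mathbb Z^n$ onto the orthogonal complement of $U\cap\ker G$. The projection has covolume $2^{h(U)-h(U\cap\ker G)}$, and $G$ maps it injectively onto a sublattice of finite index in $GU\cap\mathbb Z^n$. This bounds the image. The preimage is $({}^tG\,U^\perp)^\perp$. ∎

Tajima et al. do not specify which column reduction is used, so we consider several classes.

**Definition 3.** A reduction rule is

- a *Gauss-Jordan rule* if it returns a basis in which each vector has a pivot row, where it is nonzero and all the others vanish;
- the *echelon rule* if, in addition, each pivot row is the first nonzero row of its vector, so that the result is the reduced column echelon form up to scaling;
- *clearing* if, whenever its input consists of multiples of standard unit vectors and at most one further vector $w$, it returns one multiple of each of these unit vectors and one multiple of $w$ with the entries in their rows erased (omitted if zero);
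- *nonexpanding* if it never increases the largest height of a vector in the set.

Every Gauss-Jordan rule is clearing. Indeed, the vectors named in the definition form a basis with disjoint supports, and a set of pivot rows must contain exactly one row from each support. Erasing entries does not increase heights. Hence a Gauss-Jordan rule whose result is rejected whenever the largest height increases is both clearing and nonexpanding. The reduced set displayed in Section 6.2 of Tajima et al. (2022) is in reduced column echelon form.

Let $\Gamma_\rho(n,H)$ be the supremum of the heights of the vectors that enter $\mathcal V$ or $\mathcal B$. It is taken over all runs in which $A$ has order $n$ and the input $A,\mathcal V$ has integer entries in $[-H,H]$.

**Theorem 4.** *Let $n$ and $H$ exceed a suitable absolute constant.*

1. *If step (R) is omitted, then $\Omega(n^2\log H)\le\Gamma(n,H)\le O(n^2\log(nH))$.*
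2. *If $\rho$ is clearing, then $\Gamma_\rho(n,H)\ge2^{\Omega(\sqrt n)}\log H$. If $\rho$ is nonexpanding, then $\Gamma_\rho(n,H)\le2^{O(\sqrt n)}\log H$.*
3. *If $\rho$ is the echelon rule, then $\Gamma_\rho(n,H)\ge2^{\Omega(n)}\log H$. If $\rho$ is any Gauss-Jordan rule, then $\Gamma_\rho(n,H)\le2^{O(n)}\log H$.*

*Each lower bound is attained by a vector of the output $\mathcal B$, for $f=\lambda$ and the standard generating set, whatever choices are made in step (E).*

The proof is completed at the end of Section 5.

## 3. Arithmetic by column reduction

The *pivots* of a subspace $R\subset\mathbb Q^D$ are the rows that occur as the first nonzero row of a vector of $R$. For $k\in\mathbb Q^D$, let $\mathrm{NF}_R(k)$ be the unique vector of $k+R$ that vanishes at the pivots of $R$. We show that Algorithm 1 can compose these maps.

**Definition 5.** A *network* has nodes $1,\dots,N$ and carries the following data, with *labels* in $\mathbb Z^D$:

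- *constants* $(j;k)$, where $j$ is a node;
- *arcs* $(i,j;k)$ with $i<j$, at most one for each pair of nodes;
- one *output label* $k^*$.

Recursively, let $R_j$ be spanned by the labels of the constants at $j$ and the vectors $\mathrm{NF}_{R_i}(k)$ for the arcs $(i,j;k)$. The *value* of the network is $\mathrm{NF}_{R_N}(k^*)$.

**Theorem 6.** *Consider a network with $p$ labels in all, whose entries lie in $[-H,H]$ with $H\ge1$. One can construct in polynomial time a nilpotent integer matrix $A$ of order $p+N+2D+2$, with two Jordan blocks and entries in $[-2H,2H]$, that has the following property. With the echelon rule and the standard generating set, the second vector output by Algorithm 1 consists, up to a scalar, of an entry $1$, an entry $-1$, the value of the network, and zeros, in prescribed positions.*

### 3.1. A proof of Theorem 6

Put $L=1+p+N+D$. Name the standard unit vectors, in order,
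$$e_0,\dots,e_{L-1},\ z_0,\dots,z_D.$$
Write $t_j=e_{p+j}$ for $1\le j\le N$ and $w_i=e_{p+N+i}$ for $1\le i\le D$. Identify $\mathbb Q^D$ with the span of the $w_i$.

Number the labels $1,\dots,p$, with $k^*$ last. Put $g_s=t_j+k$ if label $s$ belongs to a constant $(j;k)$, and $g_s=t_i+t_j+k$ if it belongs to an arc $(i,j;k)$. Put $g_p=k^*$, and $g_s=0$ for $s=0$ and $s>p$. Let
$$c_s=e_s-g_s,\qquad y=z_0-c_p.$$
Define $A$ by the two Jordan chains
$$c_0\mapsto c_1\mapsto\cdots\mapsto c_{L-1}\mapsto0,\qquad y\mapsto z_1\mapsto\cdots\mapsto z_D\mapsto0.$$
Since $c_s=e_s$ for $s>p$, the vector $Ag_s$ is $g_s$ shifted by one row. The formulas $Ae_s=c_{s+1}+Ag_s$ (with $c_L=0$) and $Az_0=z_1+e_{p+1}$ give the bound on the entries.

The standard generating set consists of all unit vectors. A combination of the $e_s$ with first nonzero row $s$ has rank $L-s$. The vector $z_0$ has rank $L-p$, and $y$ and $t_N$ have rank $D+1$. The vectors $z_1,\dots,z_D$ and those of $\mathbb Q^D$ have rank at most $D$. They will never be processed, because the run stops at stage $D+1$.

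Stage $L$ selects $e_0$. Hence stage $L-s$ begins with $S=\mathbb Qc_s$ and $FS=\mathbb Qe_{L-1}$. For $1\le s<p$, it handles only $e_s$, whose remainder is $g_s$. For $s=p$, it handles $e_p$ and $z_0$, whose remainders are $g_p$ and $y$. Step (R) changes nothing in these stages.

The next stages have the ranks of $t_1,\dots,t_N$. We claim that the stage of $t_j$ begins with exactly the following vectors, up to scalars:

- $t_j$;
- $t_j+k$ for each constant $(j;k)$;
- $t_j+\mathrm{NF}_{R_i}(k)$ for each arc $(i,j;k)$;
- $t_j+t_{j'}+k$ for each arc $(j,j';k)$;
- $y$, if $j=N$.

Suppose the claim holds up to some $j<N$. The span of these vectors is
$$\mathbb Qt_j\oplus\operatorname{span}\{t_{j'}+k\mid(j,j';k)\text{ is an arc}\}\oplus R_j.$$
The nodes $j'$ are distinct. So the reduced echelon basis consists of $t_j$, the vectors $t_{j'}+\mathrm{NF}_{R_j}(k)$, and the reduced echelon basis of $R_j$. Only $t_j$ stays at this stage, and its remainder is $0$. Each $t_{j'}+\mathrm{NF}_{R_j}(k)$ moves to the stage of $t_{j'}$. This proves the claim by induction.

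For $j=N$, the span is $\mathbb Qy\oplus\mathbb Qt_N\oplus R_N$. The first nonzero row of $y=-e_p+k^*+z_0$ is row $p$. Thus the reduced echelon basis contains a multiple of
$$b=z_0-e_p+\mathrm{NF}_{R_N}(k^*).\tag{1}$$
Since $b\in y+R_N$, we have $Fb=A^Db=z_D$, which vanishes in the only nonzero row of $FS$. Hence $b$ is its own remainder. It is added to $\mathcal B$, and the algorithm stops. ∎

### 3.2. Repeated squaring

**Proposition 7.** *For $q\ge1$ and $H\ge2$, there is a nilpotent integer matrix of order $7q+11$, with two Jordan blocks and entries in $[-2H,2H]$, for which Algorithm 1 with the echelon rule and the standard generating set outputs a vector of height at least $2^q\log H$.*

*Proof.* Take $N=2q+1$, $D=q+3$, the constant $(1;\,w_2-Hw_3)$ and $k^*=w_{q+2}$. For $1\le i\le q$, take the arcs
$$(2i-1,\,2i;\ w_{i+3}-w_{i+1}),\quad(2i-1,\,2i+1;\ w_i-w_{i+1}),\quad(2i,\,2i+1;\ w_i-w_{i+2}).$$
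Then $p=3q+2$, and the order in Theorem 6 is $7q+11$.

Put $x_0=H$ and $x_i=x_{i-1}^{-2}$. We show that the pivots of $R_{2i+1}$ lie in $\{i,i+2\}$ and that
$$w_{i+2}-x_iw_{i+3}\in R_{2i+1}.$$
This is clear for $i=0$. Assume it for $i-1$ and write $x=x_{i-1}$. Then $\mathrm{NF}_{R_{2i-1}}$ sends $w_{i+1}$ to $xw_{i+2}$ and fixes $w_i$ and $w_{i+3}$. Hence
$$R_{2i}=\mathbb Q(w_{i+3}-xw_{i+2}),\qquad R_{2i+1}=\operatorname{span}\{w_i-xw_{i+2},\ w_i-x^{-1}w_{i+3}\}.$$
Subtracting the last two vectors gives the assertion for $i$.

The value of the network is therefore $x_qw_{q+3}$. The primitive integer multiple of (1) has an entry $\pm H^{2^q}$. ∎

**Remark 1.** The operation count of Tajima et al. (2022) assumes that all Jordan chains but one have length $1$. That assumption does not prevent exponential growth of intermediate vectors. Replace $z_0,\dots,z_D$ by a single vector $z$ with $Az=0$. The run is the same apart from $z_0$ and $y$, and the stage of $t_N$ produces $w_{q+2}-x_qw_{q+3}$.

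### 3.3. Straight-line programs

A *straight-line program* of length $s$ is a sequence $x_1,\dots,x_s$ in which each $x_g$ is either $1$ or $x_i\circ x_j$, with $i,j<g$ and $\circ\in\{+,-,\times,/\}$. No division by zero occurs. We also require $i\ne j$. This costs only a constant factor in length, since $x_i$ can be copied by multiplying it by a new constant $1$.

**Proposition 8.** *From a straight-line program of length $s$, one can construct in polynomial time a nilpotent matrix of order at most $11s+3$, with entries in $\{0,\pm1,\pm2\}$, that has the following property. With the echelon rule and the standard generating set, $x_s$ is the ratio of two prescribed entries of the second vector output by Algorithm 1.*

*Proof.* Take $N=s$ and $D=3s$. Name the unit vectors of $\mathbb Q^D$, in order, $a_1,a_1',u_1,\dots,a_s,a_s',u_s$.

If $x_g$ is the constant $1$, put $k_g=a_g$ and $X_g=\operatorname{span}\{a_g,u_g\}$, and place the constant $a_g-u_g$ at node $g$.

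If $x_g=x_i\circ x_j$, put $X_g=\operatorname{span}\{u_i,u_j,a_g,a_g',u_g\}$. Take the arcs $(i,g;\,a_g-k_i)$ and $(j,g;\,a_g'-k_j)$, and take $k_g$ and two constants from the table.

| $x_g$ | constants at $g$ | $k_g$ | $\varphi_g$ at $u_i,\ u_j,\ a_g,\ a_g'$ |
|---|---|---|---|
| $x_i\pm x_j$ | $u_i-u_g,\ \ u_j-u_g$ | $a_g\pm a_g'$ | $1,\ 1,\ x_i,\ x_j$ |
| $x_ix_j$ | $u_i-a_g',\ \ u_j-u_g$ | $a_g$ | $x_j,\ 1,\ x_ix_j,\ x_j$ |
| $x_i/x_j$ | $u_i-u_j,\ \ a_g'-u_g$ | $a_g$ | $1/x_j,\ 1/x_j,\ x_i/x_j,\ 1$ |

We claim that $R_g$ is the kernel of a linear form $\varphi_g$ on $X_g$ with $\varphi_g(u_g)=1$ and $\varphi_g(k_g)=x_g$. Since $u_g$ is the last coordinate of $X_g$, the claim implies that $\mathrm{NF}_{R_g}(k_g)=x_gu_g$ and that $\mathrm{NF}_{R_g}$ fixes the unit vectors outside $X_g$.

The claim is clear for the constant $1$. Otherwise, by induction, the two arcs contribute $a_g-x_iu_i$ and $a_g'-x_ju_j$ to $R_g$. A form that vanishes on these vectors and on the two constants is determined by its value at $u_g$, as the last column shows. This proves the claim.

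Take $k^*=k_s$ and apply Theorem 6 with $p\le4s+1$. ∎

Consequently, under the echelon rule, deciding whether a given entry of the output is zero is at least as hard as the problem EquSLP. That problem is equivalent to identity testing for arithmetic circuits (Allender et al. (2009)). Deciding the sign of a ratio of two entries is at least as hard as their problem PosSLP.

## 4. A lower bound for all clearing rules

The construction above relies on the order of the rows. In the next one, step (E) performs the multiplications, and step (R) only erases entries and removes repeated vectors.

**Theorem 9.** *For $q\ge2$ and $H\ge2$, there is an integer matrix of order less than $15(q+1)^2$, with entries of absolute value $O(H^2)$, that has the following properties. Its standard generating set for $f=\lambda$ consists of unit vectors. With this set and any clearing rule, Algorithm 1 outputs a vector of height at least $2^q\log H$.*

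### 4.1. Construction of the matrix

For $0\le j\le q$, put $\ell_j=6(q-j)+3$, and let
$$M=\bigoplus_{j=0}^q\big(\mathbb Q[t]/(t^{\ell_j})\big)\,y_j.$$
Then $\dim M=3(q+1)^2$, and the monomial $t^sy_j$ has rank $\ell_j-s$. Call a nonzero monomial *plain* if $s\notin\{0,1,3,5\}$. Put
$$v_0=y_0-Ht^2y_0,\qquad v_j=y_j+ty_{j-1},\qquad\gamma_j=t^2y_j+t^5y_{j-1}\qquad(1\le j\le q).$$
Let $\mathcal U$ consist of $v_j$ and $tv_j$ for $0\le j\le q$, and of $t^2v_j$ for $1\le j\le q$.

The set $\mathcal U$, the $\gamma_j$ and the plain monomials together form a basis of $M$. Their number is correct, and they span because, for $1\le j\le q$,
$$\begin{aligned}
t^3y_{j-1}&=t^2v_j-t^2y_j,& ty_j&=tv_j-t^2y_{j-1},& y_j&=v_j-ty_{j-1},\\
t^5y_{j-1}&=\gamma_j-t^2y_j,& ty_0&=tv_0+Ht^3y_0,& y_0&=v_0+Ht^2y_0.
\end{aligned}\tag{2}$$

We must keep $tv_j$ and $t^2v_j$ out of the standard generating set. For $a=1,2$, let
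$$u_a(t)=\frac{1-t^{\ell_0+1}}{1-t^a}.$$
Since $\ell_0+1$ is even, $u_a$ is a monic polynomial with coefficients $0$ and $1$. It has $u_a(0)=1$ and degree at most $6q+3$. For each of the $2q+1$ vectors $t^av_j\in\mathcal U$ with $a\ge1$, adjoin to $M$ a direct summand $(\mathbb Q[t]/(u_a))\,z_{j,a}$.

Let $A$ be the matrix of multiplication by $t$ in the basis consisting of

1. the $v_j$, the $\gamma_j$ and the plain monomials;
2. the vectors $(1-t^a)v_j+z_{j,a}$;
3. the vectors $t^sz_{j,a}$ with $0\le s<\deg u_a$.

Its order is at most $3(q+1)^2+3(2q+1)^2<15(q+1)^2$. By (2), each monomial of $M$ is an integer combination of boundedly many basis vectors, with coefficients $O(H)$. Hence the entries of $A$ are integers of size $O(H^2)$.

A vector $e$ of the second kind has $g_e=u_a$, so
$$g_e(A)e=(1-t^{\ell_0+1})v_j=v_j.$$
A vector of the third kind has $\ell_e=0$. The standard generating set thus consists exactly of the unit vectors of the first kind.

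We record one more consequence of (2). For $1\le j\le q$, the vectors $y_j$, $t^2y_j$ and $t^3y_{j-1}$ lie in the span of $\mathcal U$ and the monomials $t^2y_i$. These monomials have rank $\equiv1\pmod6$. Therefore:

$(*)$ *The vectors $y_j$, $t^2y_j$ and $t^3y_{j-1}$ have entry zero at every $\gamma_i$, and at every plain monomial of rank $\not\equiv1\pmod 6$.*

### 4.2. A proof of Theorem 9

Put $x_j=H^{2^j}$ and $b_j=y_j-x_jt^2y_j$. We show by induction on the stages that the output is $b_0,\dots,b_q$. Scalar factors are ignored.

Stage $\ell_0$ selects $v_0=b_0$. Suppose that stage $\ell$ begins with $\mathcal B=\{b_j\mid\ell_j>\ell\}$. Then $S$ is spanned by the vectors $t^{\ell_j-\ell}b_j$. Taking a remainder replaces each monomial $t^sy_j$ of rank $\ell$ with $s\ge1$ by $x_jt^{s+2}y_j$. In particular, the remainder of a plain monomial is zero or a multiple of a plain monomial.

It remains to follow $v_j$ and $\gamma_j$ for $j\ge1$. Write $x=x_{j-1}$.

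- **Stage $\ell_j+5$.** The unit vector $v_j$ has remainder $y_j+xt^3y_{j-1}$, of rank $\ell_j+3$.
- **Stage $\ell_j+3$.** The other vectors present are plain. By $(*)$, step (R) leaves $y_j+xt^3y_{j-1}$ unchanged. Its remainder is
$$y_j+x^2t^5y_{j-1}=b_j+x_j\gamma_j,$$
of rank $\ell_j+1$.
- **Stage $\ell_j+1$.** The other vectors present are $\gamma_j$ and plain monomials. By $(*)$, step (R) turns $b_j+x_j\gamma_j$ into $b_j$, which has rank $\ell_j$. The remainder of $\gamma_j$ is $t^2y_j+xt^7y_{j-1}$, of rank $\ell_j-1$.
- **Stage $\ell_j$.** The other vectors present are plain. By $(*)$, step (R) leaves $b_j$ unchanged. The vector $Fb_j=t^{\ell_j-1}y_j$ is a plain monomial, and $FS$ is spanned by other plain monomials. So $b_j$ is its own remainder and joins $\mathcal B$.
- **Stage $\ell_j-1$**, if $j<q$. The plain monomial $t^7y_{j-1}$ is present as an original generator. Step (R) turns $t^2y_j+xt^7y_{j-1}$ into the plain monomial $t^2y_j$.

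The last four stages in this list are distinct modulo $6$. Hence every stage begins with at most one vector that is not a multiple of a unit vector. The clearing property therefore determines step (R) as described, and the induction goes through.

Finally, since $q\ge2$,
$$b_q=v_q-tv_{q-1}+t^2y_{q-2}-x_qt^2y_q.$$
Its entries at $v_q$ and $t^2y_q$ are $1$ and $-x_q$, so $h(b_q)\ge2^q\log H$. ∎

**Remark 2.** The same run occurs if step (R) only reduces each column against the earlier columns, provided that the original generators come first. Thus the example also covers this form of elimination without back substitution.

## 5. The size of the coefficients in the algorithm

In this section $f$ is arbitrary. The input has integer entries in $[-H,H]$ with $H\ge2$, and $\beta=\log(nH)$. Thus $A$, the input vectors and the roots of $f$ have norm at most $2^\beta$.

### 5.1. The elimination without reduction

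**Theorem 10.** *If step (R) is omitted, every remainder has a common denominator and numerators of $O(n^2\beta)$ bits.*

Each remainder is found by solving a linear system. It follows that the running time is polynomial in $n$, $\log H$ and $\#\mathcal V$.

Let $b_1,\dots,b_k$ be the output in order of creation, with ranks $\ell_1\ge\dots\ge\ell_k$. Put $b_i'=f(A)^{\ell_i-1}b_i$. Let $v_i$ be the input vector from which $b_i$ was obtained by taking successive remainders. At stage $\ell$, the space $S$ is spanned by vectors $A^sf(A)^{\ell_j-\ell}b_j$ with $s<d$. Hence
$$v_i=b_i+\sum_{j<i}p_{ij}(A)b_j,\qquad\deg p_{ij}<d(\ell_j-\ell_i+1).\tag{3}$$

**Lemma 11.** *There is a positive integer $\delta_i$ such that $\delta_ib_i'$ is integral and both $\delta_i$ and $\|b_i'\|$ are at most $2^{O(dn\beta)}$.*

*Proof.* Let $\alpha_1,\dots,\alpha_d$ be the roots of $f$, and let $E$ be the identity matrix. Put
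$$\psi_f(\mu,\lambda)=\frac{f(\mu)-f(\lambda)}{\mu-\lambda},\qquad \mathbf p(\lambda,w)=\psi_f(A,\lambda E)w.$$
We use Lemma 1 of Tajima et al. (2022) and its proof: for a nonzero rational $w\in\ker f(A)$, the vectors $\mathbf p(\alpha_a,w)$ form a basis of $\mathbb C\otimes L_A(w)$, and
$$w=\sum_a\mathbf p(\alpha_a,w)/f'(\alpha_a).$$

Put $G(\lambda)=(\lambda E-A)^{-1}$, $\omega_0=1$ and
$$\omega_i(\lambda)=f(\lambda)^{\ell_1+\dots+\ell_i}\,Gv_1\wedge\dots\wedge Gv_i.$$
For every polynomial $u$, the matrix $G\cdot(u(\lambda)E-u(A))$ is polynomial. By (3), we may therefore replace each $Gv_j$ in the exterior product by $Gb_j$ plus a polynomial vector. Moreover,
$$f(\lambda)^{\ell_j}Gb_j=\psi_f(A,\lambda E)\sum_{s=0}^{\ell_j-1}f(\lambda)^sf(A)^{\ell_j-1-s}b_j.$$
So $\omega_i$ is polynomial in $\lambda$, and
$$\omega_i(\alpha_a)=\mathbf p(\alpha_a,b_1')\wedge\dots\wedge\mathbf p(\alpha_a,b_i').$$
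The expansion of $G$ at infinity shows that $\omega_i$ has integer coefficients. On the circle $|\lambda|=2^{\beta+1}$ we have $\|Gv_j\|\le1$ and $|f(\lambda)|\le(3\cdot2^\beta)^d$. The maximum principle gives $\|\omega_i(\alpha_a)\|\le(3\cdot2^\beta)^n$.

Let $\Omega=\omega_{i-1}(\alpha_1)\wedge\dots\wedge\omega_{i-1}(\alpha_d)$. Obtain $\Omega^{(a)}$ from it by replacing the $a$-th factor by $\omega_i(\alpha_a)$. The coordinates of $\Omega$ and $\Omega^{(a)}$ are algebraic integers of absolute value at most $2^{O(dn\beta)}$, and
$$\Omega\wedge b_i'=\sum_a\pm\,\Omega^{(a)}/f'(\alpha_a).$$

When $b_i$ is created, $\Omega$ is the exterior product of a basis of $\mathbb C\otimes FS$. Let $I$ be the set of rows on which $Z$ vanishes. Then $\Omega_I\ne0$, and $b_i'$ vanishes on $I$. For $s\notin I$,
$$(\Omega\wedge b_i')_{I\cup\{s\}}=\pm\,\Omega_I\,(b_i')_s.$$
Permuting the roots changes at most the sign of $\Omega$, so $\Omega_I^2\in\mathbb Z$. Take $\delta_i=|\Omega_I^2\prod_af'(\alpha_a)|$. The entries of $\delta_ib_i'$ are rational algebraic integers, hence integers. Since $|f'(\alpha_a)|\le2^{d(\beta+1)}$, the stated bounds follow. ∎

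*A proof of Theorem 10.* Put $n_i=d\ell_i$ and $U_i=\bigoplus_{j\le i}L_A(b_j)$. Let $K_i$ be the matrix with columns $v_i,Av_i,\dots,A^{n_i-1}v_i$. Every $x\in U_i$ has a unique expression
$$x=y+K_ic,\qquad y\in U_{i-1}.\tag{4}$$
Let $\iota_i$ be the index of $(U_{i-1}\cap\mathbb Z^n)+K_i\mathbb Z^{n_i}$ in $U_i\cap\mathbb Z^n$. Let $V_i$ be the volume spanned by the columns of $K_i$ after projection onto $U_{i-1}^\perp$. Put $\theta_i=2^{n_i^2\beta}/V_i$.

Hadamard's inequality gives $\theta_i\ge1$. Since $V_i=\iota_i2^{h(U_i)-h(U_{i-1})}$, we have
$$\prod_i\iota_i\theta_i\le2^{n^2\beta}.\tag{5}$$
In (4), Cramer's rule bounds $\|c\|$ and $\|y\|$ by $2^{O(n\beta)}\theta_i\|x\|$. If $x$ is integral, so are $\iota_iy$ and $\iota_ic$.

Define polynomials $\phi_j(x)$ of degree less than $n_j$ by $x=\sum_j\phi_j(x)(A)\,b_j$. We identify polynomials with their coefficient vectors. For polynomials of degree at most $2n$, substitution of $A$ and division with remainder by a power of $f$ preserve integrality. They increase norms by a factor at most $2^{O(n\beta)}$, because $f$ is monic with roots bounded by $2^\beta$.

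For a sufficiently large absolute constant $C$, put
$$\Delta_i=\delta_i\iota_i,\qquad M_i=2^{Cn\beta}\theta_i(1+\|b_i'\|).$$
By Lemma 11, (5) and $kd\le n$, both $\prod\Delta_i$ and $\prod M_i$ are at most $2^{O(n^2\beta)}$.

We claim that, for $j\le i$, the map $\Delta_j\cdots\Delta_i\,\phi_j$ is integral on $U_i\cap\mathbb Z^n$, and that $\phi_j$ has norm at most $M_j\cdots M_i$ on $U_i$. For $i=j$ this holds because $\phi_j(x)=c$ in (4).

Let $i>j$. The vector $z=f(A)^{\ell_i-1}v_i-b_i'$ lies in $U_{i-1}$. It has norm at most $2^{O(n\beta)}(1+\|b_i'\|)$, and $\delta_iz$ is integral. The degree bound in (3) gives the exact equality
$$\phi_j(z)=f^{\ell_i-1}p_{ij}.$$
By induction, $\delta_i\Delta_j\cdots\Delta_{i-1}\,p_{ij}$ is integral, and
$$\|p_{ij}\|\le2^{O(n\beta)}(1+\|b_i'\|)\,M_j\cdots M_{i-1}.$$
The claim for $i$ now follows from (4), since
$$\phi_j(x)=\phi_j(y)+(c\,p_{ij}\bmod f^{\ell_j}).$$

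Solve (3) for $b_i$, using $p_{ij}=\phi_j(v_i)$. Induction on $i$ shows that $(\Delta_1\cdots\Delta_{i-1})^2\Delta_i\,b_i$ is integral and that
$$\|b_i\|\le2^{Cin\beta}(M_1\cdots M_{i-1})^2M_i.$$
Thus all the $b_j$ and $\phi_j$ have a common denominator and numerators of $O(n^2\beta)$ bits.

Any other remainder, produced at stage $\ell$ from an input vector $v$, has the form $r=v-\sum_jp_j(A)b_j$. Here $j$ runs over the basis vectors found so far, and $\deg p_j<d(\ell_j-\ell+1)$. The condition $f(A)^{\ell-1}r=0$ forces $p_j=\phi_j(v)\bmod f^{\ell_j-\ell+1}$. The same bound therefore holds for $r$. ∎

The quadratic dependence on $n$ cannot be lowered.

**Proposition 12.** *For $n=4m$ with $m\ge2$, there is a nilpotent matrix of order $n$ with entries in $\{0,1,H\}$ for which Algorithm 1, without step (R) and with the standard generating set, outputs a vector of height at least $\frac18n^2\log H$.*

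*Proof.* Name the unit vectors $e_0,\dots,e_{3m-1},z_0,\dots,z_{m-1}$, and put $e_{3m}=0$ and $z_m=e_{m+1}$. Define
$$Ae_0=e_1+Hz_1,\qquad Ae_s=e_{s+1}\ \ (s\ge1),\qquad Az_s=Hz_{s+1}\ \ (s<m).$$
Let $x=H^m$, $u=e_0-z_0$ and $y=z_0-xe_1$. Then $A^su=e_s$ for $s\ge1$, and $\{u,y\}$ is a Jordan-Krylov basis with ranks $3m$ and $m$. Also
$$z_0=xAu+y,\qquad e_0=(E+xA)u+y.$$

The algorithm selects $b_1=e_0$, the only generator of rank $3m$. All unit vectors other than $e_0$ and $z_0$ lie in the image of $A$. Since $b_1$ and $b_2$ span the two-dimensional cokernel of $A$, the vector $b_2$ must come from $z_0$. By (3), $b_2=z_0-p(A)e_0$ with $\deg p\le2m$.

The vector $b_2$ has rank $m$, and $A^{m-1}b_2$ vanishes at $e_{3m-1}$, which spans $FS$. Together these conditions say that $\lambda^{2m+1}$ divides $x\lambda-p(\lambda)(1+x\lambda)$. Hence this polynomial equals $(x\lambda)^{2m+1}$, and $p(0)=0$. So
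$$b_2=x^{2m+1}e_{2m+1}+(E-p(A))y.$$
The space $L_A(y)$ is supported on $z_0,\dots,z_{m-1},e_1,\dots,e_m$. Thus the entries of $b_2$ at $z_0$ and $e_{2m+1}$ are $1$ and $H^{m(2m+1)}$. ∎

### 5.2. The elimination with reduction

**Theorem 13.** *With a nonexpanding rule, every vector entering $\mathcal V$ or $\mathcal B$ has height at most $2^{O(\sqrt n)}\beta$. With a Gauss-Jordan rule, the height is at most $5^{\bar\ell}\,2^{O(\sqrt n)}\beta$.*

Put $\eta_0=n^2(\beta+1)$. By Lemma 2, taking an image or preimage under $A^sf(A)^j$, with $s+dj\le n$, increases a height by at most $\eta_0$. We first examine a single stage.

**Lemma 14.** *Suppose that, when step (E) begins, $S$ and all vectors of $\mathcal V^{(\ell)}$ have height at most $\eta$, where $\eta\ge\eta_0$. Let $\kappa$ be the number of basis vectors found in this step, and let $S^*$ be the final value of $S$.*

1. *If $\kappa\ge1$, the new basis vectors and $S^*$ have height $O((d\kappa)^4\eta)$.*
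2. *Let $X$ be spanned by vectors of $\mathcal V^{(\ell)}$ whose remainders lie in $\ker F$. Then these remainders span a space of height at most $h(X)+h(S^*)+\eta_0$.*

*Proof.* Since $S^*\cap\ker F=\{0\}$, the space in part 2 is $(X+S^*)\cap\ker F$. Lemma 2 gives the bound.

For part 1, write $\hat h(x)=h((1,x))$. This measures the numerators and the common denominator of a rational vector $x$ together. Let $r_1,\dots,r_\kappa$ be the new basis vectors. After scaling, they are the remainders of primitive integer vectors $v_1,\dots,v_\kappa$.

Let $S_0$ be the initial value of $S$. After $r_i$ is added, the value of $FS$ is
$$W_i=FS_0+\sum_{j\le i}L_{A,d}(Fv_j),$$
because $FS$ is always $A$-invariant. Hence $h(W_i)=O(d\kappa\eta)$. The vector $(1,Fr_i)$ spans
$$\big(\mathbb Q(1,Fv_i)+(0\oplus W_{i-1})\big)\cap(\mathbb Q\oplus Z),$$
so $\hat h(Fr_i)=O(d\kappa\eta)$.

Write
$$r_i=v_i-s_i-\sum_{j<i}c_{ij}(A)r_j,\qquad s_i\in S_0,\quad\deg c_{ij}<d.\tag{6}$$
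Let $c_i$ list the coefficients of the $c_{ij}$. Since $F$ is injective on $S$, the vector $(1,c_i,s_i)$ spans the intersection of $\mathbb Q^{1+d(i-1)}\oplus S_0$ with the kernel of
$$\big[\,Fr_i-Fv_i\ \big|\ (A^sFr_j)_{j<i,\ s<d}\ \big|\ F\,\big].$$
At most $d\kappa$ columns precede $F$, and each has $\hat h=O(d\kappa\eta)$. Multiply any minor by the product of the denominators of these columns. By Hadamard's inequality, the result is an integer of $O((d\kappa)^2\eta)$ bits. A basis of rows has at most $2^{2n}$ maximal minors. So the row space, and hence the kernel, has height $O((d\kappa)^2\eta)$.

Thus $\hat h(c_i,s_i)=O((d\kappa)^2\eta)$. By (6),
$$\hat h(r_1,\dots,r_i)\le\hat h(r_1,\dots,r_{i-1})+O((d\kappa)^2\eta).$$
Each $r_i$ therefore has height $O((d\kappa)^3\eta)$. Since $S^*$ is spanned by $S_0$ and the $d\kappa$ vectors $A^sr_i$, part 1 follows. ∎

*A proof of Theorem 13.* Suppose that $a_1,\dots,a_q\ge1$ satisfy $\sum_jja_j\le n$. Then $q\le\sqrt{2n}$, and the inequality of arithmetic and geometric means gives
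$$\prod_ja_j\le\frac{(n/q)^q}{q!}\le\frac{n^q}{(q!)^2}\le e^{2\sqrt n}.$$
Let $m_1>\dots>m_q$ be the distinct ranks in $\mathcal B$, occurring $\kappa_1,\dots,\kappa_q$ times. Put $m_{q+1}=0$ and $g_j=m_j-m_{j+1}$. Then $\sum_jjg_j=\sum_jm_j\le n$ and $\sum_j(q+1-j)\,d\kappa_j\le n$. Hence, for every constant $C$,
$$\prod_jC(d\kappa_j)^4g_j^2\le2^{O(\sqrt n)}.\tag{7}$$

Let the rule be nonexpanding. Suppose that $\eta\ge\eta_0$ bounds $h(S)$ and all heights in $\mathcal V$ when stage $m_j$ begins. Throughout the $g_j$ stages starting there, Lemma 14 gives
$$h(S)\le O((d\kappa_j)^4\eta)+g_j\eta_0.$$
Each of these stages increases the largest height in $\mathcal V$ by at most this amount plus $\eta_0$. So $\eta$ grows by a factor $O((d\kappa_j)^4g_j^2)$ before stage $m_{j+1}$. Starting from $\eta=\eta_0$, we obtain the first bound from (7).

Now take a Gauss-Jordan rule. Let $u_\ell$ be the height of $\operatorname{span}\mathcal V^{(\ell)}$ when stage $\ell$ begins, and let $s_\ell=h(S^*)$ for that stage. Any subset of a Gauss-Jordan basis spans the intersection of the whole span with a coordinate subspace. So its span has height at most $u_\ell$.

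By Lemma 14, the vectors that stage $\ell$ sends to any given lower rank, in steps (R) and (E) together, span a space of height at most $2u_\ell+s_\ell+\eta_0$. Any set of input vectors spans a space of height at most $n\beta\le\eta_0$. Consequently
$$\Phi_\ell=\eta_0+\sum_{\ell'>\ell}(2u_{\ell'}+s_{\ell'}+\eta_0)$$
bounds both $u_\ell$ and the height of $S$ when stage $\ell$ begins.

If stage $\ell$ finds no basis vector, then $\Phi_{\ell-1}\le5\Phi_\ell$. If $\ell=m_j$, then $\Phi_{\ell-1}=O((d\kappa_j)^4\Phi_\ell)$ by Lemma 14. The second bound now follows from (7) and Lemma 14. ∎

**A proof of Theorem 4.** The upper bounds are Theorems 10 and 13. The lower bounds are Proposition 12, Theorem 9 and Proposition 7. In the last two, replace $H$ by an integer of order $\sqrt H$ and by $\lfloor H/2\rfloor$, respectively, so that the entries lie in $[-H,H]$. To reach a prescribed order $n$, append an identity block, which adds nothing to the standard generating set for $f=\lambda$. ∎

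**Remark 3.** The entries of the standard generating set have $O(n\log(nH))$ bits. To obtain upper bounds in terms of $A$ alone, replace $\log H$ by $n\log(nH)$. In all three lower bounds, the standard generating set consists of unit vectors.

## 6. An example of computation

We follow Proposition 7 for $q=1$. The matrix has order $18$, with Jordan blocks of orders $13$ and $5$. Here $(t_1,t_2,t_3)=(e_6,e_7,e_8)$ and $(w_1,\dots,w_4)=(e_9,\dots,e_{12})$. Stages $12,\dots,8$ produce
$$\begin{aligned}
g_1&=t_1+w_2-Hw_3,& g_2&=t_1+t_2-w_2+w_4,& g_3&=t_1+t_3+w_1-w_2,\\
g_4&=t_2+t_3+w_1-w_3,& g_5&=w_3,& y&=z_0-e_5+w_3.
\end{aligned}$$

At stage $7$, the set $\{t_1,g_1,g_2,g_3\}$ is reduced to
$$t_1,\qquad t_2-Hw_3+w_4,\qquad t_3+w_1-Hw_3,\qquad w_2-Hw_3.$$
At stage $6$, the second of these vectors meets $t_2$ and $g_4$. The result is
$$t_2,\qquad t_3+w_1-H^{-1}w_4,\qquad w_3-H^{-1}w_4.$$
At stage $5$, the two vectors beginning with $t_3+w_1$ meet $t_3$ and $y$. Their difference is a multiple of $w_3-H^{-2}w_4$, and the output is
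$$\mathcal B=\{e_0,\ z_0-e_5+H^{-2}w_4\}.$$
Without step (R), the output is $\{e_0,y\}$, for this and every other $q$.

Each increase of the order by $7$ doubles the length of the large entry. For $q=27$ and $H=2$, the order is $200$, and Proposition 7 gives the entry $2^{2^{27}}$, which has more than $4\cdot10^7$ decimal digits. For comparison, the longest integer reported by Tajima et al. (2022) for their test matrices of order $200$, with the reduction, has $2667$ digits.

## 7. Concluding remarks

The polynomial operation count of Jordan-Krylov elimination extends to a polynomial bit bound when the column reduction is omitted. It does not extend when a clearing rule is applied at every rank. Since the large integers occur in the output, no modular or fraction-free implementation that returns the same vectors can avoid them.

The cause is that the reduction separates a subspace into vectors of different ranks, which are later combined again. Checking after each call that the vectors have not grown is no protection, as Theorem 9 shows. A single Gauss-Jordan reduction at the highest rank is safe. It produces vectors of height at most $n\beta$, and Theorem 10 then bounds all heights by $O(n^3\beta)$.

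These are worst-case results, and they are consistent with the savings observed in experiments. Two questions remain open. For the echelon rule, the growth factor lies between $2^{n/7-O(1)}$ and $5^{n+o(n)}$, and the exact rate is unknown. We also do not know whether some Gauss-Jordan rule, applied without rejection, achieves $2^{O(\sqrt n)}\log H$.
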